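# The Expressive Power of Quantified Catamorphism-Based Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which properties of integer lists and binary trees can be specified by catamorphisms whose steps are definable in linear integer arithmetic, when quantifiers over the integers are allowed. For comparison-based properties and $k\ge1$, we prove that $k+1$ quantifier blocks capture exactly the $k$-th level of the exponential hierarchy, with time measured in the height of the data. At the first level, one ghost integer and two fixed catamorphisms suffice. Contracts of this form are therefore relatively complete, in the sense of Cook, for comparison-based programs whose derivations have at most exponential size. We also characterize all definable relations on integer lists. Besides obeying the time bound, they must be determined, up to explicit thresholds and moduli, by linear forms generated by a finite set of matrices. As a consequence, a two-clause loop with piecewise linear updates gives rise to a valid contract that has no modular proof with such catamorphisms, whatever quantifiers are used.

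## 1 Introduction

In a modular correctness proof, each function of a program is summarized by a contract, and callers are verified against that contract alone. As Cook (1978) made precise, the completeness of this method depends on the assertion language, which must be able to state the summaries that a proof needs.

For programs that manipulate algebraic data types (ADTs), a successful choice is to write contracts with *catamorphisms*, that is, folds from lists or trees to tuples of integers. De Angelis et al. (2022) allow catamorphisms to have integer parameters. They transform a program and its contracts into constrained Horn clauses (CHCs) over linear integer arithmetic (LIA) and booleans. Their transformation is sound and terminating, but it can fail on valid contracts, and they ask for larger classes of contracts. Later methods take further catamorphisms from the user (De Angelis et al. 2024) or synthesize them (Katsura et al. 2025). When such a method fails, one would like to know whether better catamorphisms exist at all.

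In this paper we answer that question at the level of specifications. We consider all catamorphisms with LIA steps at once, close the contract language under integer quantifiers, and determine what it can define. Our contributions are the following.

(i) For comparison-based relations on lists and trees, and $k\ge1$, assertions with $k+1$ quantifier blocks capture level $k$ of the exponential hierarchy. For $k=1$, an ordinary contract with one hidden integer and two fixed catamorphisms is enough (Section 4).

(ii) Every valid contract of a comparison-based program with exponentially bounded derivations has a modular proof of that form. For these programs, no catamorphism ever has to be invented (Section 4).

(iii) For arbitrary relations on integer lists, we characterize each level from three blocks on, and from two blocks on for scale-invariant relations. For functions built from sums, differences, minima and maxima, this gives a criterion on their gradients (Section 5).

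(iv) We show that a simple left fold is not definable, and neither is the composition of sorting with a linear catamorphism (Section 5).

These results concern the existence of specifications and of modular proofs. We give no algorithm for discharging the resulting verification conditions.

## 2 Preliminaries on Catamorphisms and Contracts

Our sorts are integers, lists of integers, and binary trees with integer labels. Booleans are represented by 0 and 1. The terms `[]` and `leaf` have *height* 1, and every other constructor adds 1 to the largest height of its ADT arguments.

A *catamorphism* with integer parameters $\bar x$ is a function $h$, with values in some $\mathbb Z^r$, defined on lists by

$$h(\bar x,[\,])=\mathit{base}(\bar x),\qquad h(\bar x,[a|T])=\mathit{combine}(\bar x,a,h(\bar x,T)),$$

or on trees by

$$h(\bar x,\mathtt{leaf})=\mathit{base}(\bar x),\qquad h(\bar x,\mathtt{node}(L,a,R))=\mathit{combine}(\bar x,a,h(\bar x,L),h(\bar x,R)).$$

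Throughout the paper, *base* and *combine* are total functions that are first-order definable in LIA. The generalized schemata of De Angelis et al. (2022) reduce to these by tupling.

**Definition 1 (Assertions).** *Terms* are built from integer variables and constants by $+$, $-$, and components of $h(\bar t,T)$, where $h$ is a catamorphism, $\bar t$ are terms, and $T$ is an ADT variable. *Assertions* are built from inequalities between terms by boolean connectives and quantifiers over the integers. A relation is *definable* if some assertion defines it.

An assertion is $\Sigma_k$ (respectively, $\Pi_k$) if it consists of $k$ alternating, possibly empty, blocks of quantifiers, the first of which is existential (universal), followed by a quantifier-free assertion. A *ghost contract* is an assertion $\exists G\,\forall\bar x\,\theta$, where $G$ is a single variable and $\theta$ is quantifier-free.

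Up to naming the values of catamorphisms by variables, a *contract* in the sense of De Angelis et al. (2022) is a formula $p(Z)\to\varphi(Z)$, where $p$ is a program predicate and $\varphi$ is $\Pi_1$. It is *valid* if it holds in the least model $M(P)$ of the clauses $P$. Equivalently, $P$ is satisfiable together with a goal that excludes violations of the contract. A *modular proof* is a model of these clauses in which every program predicate is definable. Each program clause then becomes a true implication between assertions.

An *instance* $I$ is a tuple of values, at least one of which has an ADT sort. Its *entries* are its labels and its integer components, and its *shape* is what remains when the entries are erased. The instances of one shape are identified with integer vectors. We always write $n$ for the largest height in $I$, and $|I|$ for the size of $I$ with integers written in binary. Constants hidden in $O(\cdot)$ never depend on $I$.

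A relation $R$ belongs to $\mathbf E_k$ if $\{(I,1^{2^n})\mid I\in R\}$ belongs to the level $\Sigma_k^p$ of the polynomial hierarchy. Thus $\mathbf E_1$ is nondeterministic time polynomial in $2^n+|I|$.

**Definition 2 (Determined sets).** Let $F$ be a set of homogeneous linear forms with integer coefficients, and let $\Theta\ge0$ and $\Delta\ge1$ be integers. Two integer vectors $a,b$ are *$(F,\Theta,\Delta)$-equivalent* if: (i) $a\equiv b \pmod\Delta$, and (ii) for each $f\in F$, the values $f(a)$ and $f(b)$ are equal, or both greater than $\Theta$, or both less than $-\Theta$. A set is *$(F,\Theta,\Delta)$-determined* if it is a union of equivalence classes.

We write $\Lambda(N)$ for $\mathrm{lcm}(1,\dots,N)$.

## 3 A Motivating Example

Given a list $L=[a_1,\dots,a_\ell]$, let $W_0=0$ and $W_i=\max(0,W_{i-1}+a_i)$. These are the waiting times in a queue with one server (Lindley 1952). Let $\mathit{total}(L)=W_1+\dots+W_\ell$. The set *Queue* consists of the usual clauses for list reversal, `rev`, and the following ones.

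```
          /* Program */
1. wait([],W,Y) :- Y=0.
2. wait([H|T],W,Y) :- V=ite(W+H>0,W+H,0) & Y=V+Z, wait(T,V,Z).
3. run(L,R,Y) :- W=0, wait(L,W,Y), rev(L,R).
          /* Catamorphism */
4. queue([],W,S) :- W=0 & S=0.
5. queue([H|T],W,S) :- W=ite(V+H>0,V+H,0) & S=Z+W, queue(T,V,Z).
          /* Contract for run, as a goal */
6. false :- ~(Y=S), run(L,R,Y), queue(R,W,S).
```

The loop `wait` computes $\mathit{total}(L)$ by scanning $L$ from its head. The catamorphism `queue` performs the same updates on the reversed list, starting from its end. So the contract is valid.

A modular proof needs a summary of `wait`, and it seems that some variant of `queue` should provide one. We will prove that no assertion does.

Now consider $\mathit{makespan}(L)$, the least value of $\max(\sum A,\sum B)$ over all partitions of the elements of $L$ into $A$ and $B$. This function is NP-hard, and yet we will see that it has a ghost contract. Sections 4 and 5 explain the contrast. Contracts can simulate very long computations, but they can form only certain linear combinations of the data.

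## 4 Specifying Comparison-Based Properties

**Definition 3.** A relation $R$ is *comparison-based* if there is a constant $c$ such that, on each shape, $R$ is $(F,2^{cn},1)$-determined, where $F$ consists of the entries $a_i$ and their differences $a_i-a_j$.

This class contains every relation that depends only on the shape and on the relative order of the entries. It also allows constants, flags, and counters. Examples are "$S$ is the sorted version of $L$", "$L$ has $y$ inversions", and "$T_1$ and $T_2$ are isomorphic as unordered trees".

**Theorem 1 (Comparison-based relations).** *Let $k\ge1$, and let $R$ be a comparison-based relation on lists, trees, and integers. Then $R$ is $\Sigma_{k+1}$-definable if and only if $R\in\mathbf E_k$. Two fixed catamorphisms, `times` and `pick`, each with a list and a tree version, suffice for all these definitions. For $k=1$ the definition can be taken to be a ghost contract.*

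The catamorphism `pick` returns the label at a given address. The catamorphism `times` ignores the labels and uses the recursion to multiply an arbitrary integer by an $n$-bit one. An assertion can thus compute $G \bmod m$ for exponentially many moduli $m$. The single integer $G$ then serves as a memory of exponential size, whose consistency is checked by the universal variables. All proofs are given in the appendices.

**Corollary 1.** *On lists of bits, ghost contracts define exactly the languages in $\mathrm{NE}=\mathrm{NTIME}(2^{O(\ell)})$, where $\ell$ is the length. On complete binary trees of bits, they define exactly the sets in $\mathrm{NP}$. They are strictly more expressive than $\Pi_1$ assertions.*

Next we pass from relations to programs. We assume that every predicate has an ADT argument and that all integer terms inside atoms are variables. A *difference constraint* compares a variable, or the difference of two variables, with a constant.

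**Definition 4.** A finite set $P$ of definite clauses is a *bounded comparison program* if, for some constant $c$, every atom of height $n$ in $M(P)$ has a ground proof tree such that: (i) the tree has at most $2^{cn}$ symbols, counting an integer as one symbol, and (ii) each of its atomic constraints either is a difference constraint or is applied only to integers of absolute value at most $2^{cn}$.

The usual clauses for reversing a list, for Insertionsort, Mergesort, Quicksort and Treesort, and for updating binary search trees are of this kind. They only compare keys, and their proof trees have size polynomial in the number of nodes, which is $2^{O(n)}$.

**Theorem 2 (Relative completeness).** *Let $P$ be a bounded comparison program. The interpretation in $M(P)$ of each predicate is defined by a ghost contract over `times` and `pick`. Hence every valid contract for $P$ has a modular proof made of such ghost contracts.*

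The contract being proved may use arbitrary catamorphisms, including ones that add up the data.

## 5 Specifying Arithmetic Properties of Lists

In this section all ADT arguments are lists, and relations may depend on the entries in any way. We write $e$ for the first unit column vector.

**Definition 5 (Tame relations).** Let $\mathcal M$ be a finite nonempty set of rational $r\times r$ matrices. A sequence $(g_1,\dots,g_\ell)$ is *$\mathcal M$-generated* if there are a row vector $u\in\mathbb Q^r$ and matrices $M_1,\dots,M_\ell\in\mathcal M$ such that

$$g_i=u\,M_1\cdots M_i\,e\qquad(1\le i\le\ell).$$

A linear form is $\mathcal M$-generated if its sequence of coefficients on each list, read from the head, is $\mathcal M$-generated. For a given shape, $F(\mathcal M,c)$ is the set of $\mathcal M$-generated forms whose coefficients are integers of absolute value at most $2^{cn}$.

A relation is *tame* if there are $\mathcal M$ and $c$ such that, on each shape, it is $(F(\mathcal M,c),\Lambda(2^{cn}),\Lambda(2^{cn}))$-determined.

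A relation is *scale-invariant* if membership does not change when all entries are multiplied by the same positive integer.

**Theorem 3 (Relations on lists).** *Let $R$ be a relation on lists and integers. Suppose that $k\ge2$, or that $k=1$ and $R$ is scale-invariant. Then $R$ is $\Sigma_{k+1}$-definable if and only if $R$ is tame and $R\in\mathbf E_k$.*

For a large class of functions, tameness has a concrete meaning. We call an integer-valued function $\Phi$ a *min-max function* if, on each shape, it is given by an expression built from the entries and 0 by $+$, $-$, $\min$, and $\max$. Its *gradients* are the linear forms that agree with this expression on some nonempty open set of real vectors.

**Theorem 4 (Gradient criterion).** *Let $\Phi$ be a min-max function of lists and integers that is computable in time polynomial in $2^n+|I|$. The following are equivalent:*

*(a) the graph of $\Phi$ is definable;*

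*(b) the graph of $\Phi$ is defined by a ghost contract;*

*(c) there are $\mathcal M$ and $c$ such that, on each shape, all gradients of $\Phi$ belong to $F(\mathcal M,c)$.*

**Example 1 (Bounded gradients).** Every integer sequence with values in $[-b,b]$ is generated from $(0,1)$ by the maps $(g,\kappa)\mapsto(j\kappa,\kappa)$ with $|j|\le b$. So condition (c) holds whenever the coefficients of the gradients are uniformly bounded. This gives ghost contracts for *makespan*, for the maximum segment sum, and for the distance $\sum_i|a_i-b_i|$ between two lists. □

**Example 2 (Queue, continued).** The gradients of the output `S` of `queue` are rising sawtooth sequences, such as $1,2,3,0,1,2$. They are generated by two matrices, one that increments and one that resets. The gradients of *total* are the falling sawtooth sequences. To generate them, one would have to know the height of each tooth before reading it, and a fixed number of registers cannot do so. □

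Let $\mathit{cost}([a_1,\dots,a_\ell])=\sum_i i\,a_i$. Together with the sum of the list, this is a catamorphism, because $\mathit{cost}([a|T])=a+\mathit{sum}(T)+\mathit{cost}(T)$.

**Theorem 5 (Undefinable summaries).**
*(a) The graph of total is not definable. The set Queue is satisfiable, but it has no model in which `wait` is definable.*

*(b) The graph of $L\mapsto \mathit{cost}(\mathit{sort}(L))$ is not definable, although the graphs of cost and sort are.*

## 6 Related Work and Conclusions

Catamorphisms have been used in decision procedures (Suter et al. 2010) and in CHC solvers (Govind V. K. et al. 2022; De Angelis et al. 2022, 2024; Katsura et al. 2025). A model of the abstracted clauses of Katsura et al. translates back into a model of the original ones. By Theorem 5, their method therefore cannot solve *Queue* with LIA catamorphisms and LIA models, whatever templates it uses. The theorem does not apply to methods that reason about conjunctions of program atoms (De Angelis et al. 2018).

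The closest study of expressiveness is by Kostyukov et al. (2021), who separate elementary, size-based, and regular invariants over ADTs. Daca et al. (2016) give a decidable logic of restricted folds over arrays, and show that adding universal quantifiers makes it undecidable. That *some* programs have no definable summary is to be expected, since definable relations are decidable. Simple examples without linear invariants are also known for integer programs (Shoham 2018). Theorems 1 and 3 locate the boundary exactly, for all LIA catamorphisms at once.

Our proofs use several classical ideas. Bounded multiplication and Chinese remainder coding in Presburger arithmetic go back to Fischer and Rabin (1974). Haase (2014) proved that deciding $\Sigma_{k+1}$ Presburger sentences is complete for level $k$ of the weak exponential hierarchy, and Theorem 1 has the same shift by one block. His result concerns reductions to sentences that grow with the input, whereas here one fixed assertion must define a relation on data structures of all sizes. For this we use the theorems of Fagin (1974) and Stockmeyer (1976). Lemma 5 is a form of the elimination methods of Cooper (1972) and Weispfenning (1990). The counting argument for Theorem 5(b) is in the spirit of lower bounds for linear decision trees (Dobkin and Lipton 1979).

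We have not characterized the ghost-free level $\Pi_1$, the level $\Sigma_2$ for arbitrary relations on lists, or arithmetic relations on trees. On the practical side, Theorems 2 and 5 suggest two extensions of current tools: ghost arguments, and folds that run in other directions.

## Appendix A. From Computations to Assertions

In the appendices we use the following known facts.

* **(F1)** An isomorphism-closed class of finite structures is in $\Sigma^p_k$ if and only if it is defined by a second-order sentence with $k$ alternating blocks of relation quantifiers, the first existential, followed by a first-order formula (Fagin 1974; Stockmeyer 1976).
* **(F2)** A system of linear inequalities that has an integer solution has one of polynomial size (Papadimitriou 1981). For a fixed number of unknowns, one can decide solvability and find a solution in polynomial time (Lenstra 1983).
* **(F3)** The domain of a LIA-definable function has a finite definable partition such that the function is affine, with rational coefficients, on each part (Cluckers 2003).
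* **(F4)** For some $\gamma>0$ and all integers $J\ge2$, the interval $(J,2J)$ contains at least $\gamma J/\ln J$ primes (Chebyshev). Also, $2^{N-1}\le\Lambda(N)\le N!$ (see Nair 1982).

We call an assertion *simple* if it is equivalent both to a $\Sigma_1$ and to a $\Pi_1$ assertion. We call a total function *simple* if its graph is $\Sigma_1$-definable. Both may depend on the instance. The assertion $\theta(f(x))$ is equivalent to $\exists y\,(y=f(x)\wedge\theta(y))$ and to $\forall y\,(y=f(x)\to\theta(y))$. Hence simple assertions and functions are closed under boolean connectives, substitution, and definition by cases.

**Lemma 1 (Arithmetic).** *For each constant $c$, the following functions are simple, using only `times`: (i) $2^{cn}$; (ii) $u\cdot v$, for $|u|<2^{cn}$; (iii) $v\operatorname{div}m$ and $v\bmod m$, for $0<m<2^{cn}$. Here $v$ is arbitrary, and the value outside the stated ranges is 0.*

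*Proof.* The map
$$\sigma(d,u,v,s)=(d+1,\ u\operatorname{div}2,\ 2v,\ s+(u\bmod2)\,v)$$
is LIA-definable. The catamorphism `times` has parameters $u,v$ and base value $\sigma(0,u,v,0)$. At a constructor it applies $\sigma$ to the value of a child whose first component is largest. On a structure of height $d$ it returns
$$(d,\ u\operatorname{div}2^d,\ 2^dv,\ (u\bmod2^d)\,v).$$
Select a tallest ADT argument by cases. Apply `times` to it $c$ times, using the second and third components of each result as the next parameters. The last third component is $2^{cn}v$, and the fourth components add up to $(u\bmod 2^{cn})\,v$. This gives (i) and, by cases on the sign of $u$, also (ii). For (iii), the quotient and remainder are the unique $q,\rho$ with $v=mq+\rho$ and $0\le\rho<m$. □

**Lemma 2 (One integer as a memory).** *Let $K=2^{cn}$, where $c$ is a sufficiently large constant. Using only `times`, we can write a $\Pi_1$ assertion $\mathit{Valid}(G)$ and a $\Sigma_1$ assertion $\mathit{At}(G,i,j)$ such that: (a) for valid $G$, $\mathit{At}(G,\cdot,\cdot)$ is the graph of a function $f_G:[0,K)\to[0,K)$, and (b) every such function is $f_G$ for some valid $G$.*

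*Proof.* Let $J=K^5$. Call $m$ a *cell* of $G$ if $J<m<2J$ and $G\bmod m<J$. For a cell $m$, write
$$G\bmod m=\mathit{idx}(m)+K\cdot \mathit{val}(m)+K^2\cdot\mathit{gap}(m),$$
with $\mathit{idx}(m),\mathit{val}(m)\in[0,K)$. Let $\mathit{first}=((G+1)\bmod 4J^2)\operatorname{div}2J$. All these notions are simple by Lemma 1. The assertion $\mathit{Valid}(G)$ states that:

1. *first* is a cell of index 0;
2. for every cell $m$ of index $i<K-1$, the number $m+\mathit{gap}(m)$ is a cell of index $i+1$;
3. cells of equal index have equal values.

The assertion $\mathit{At}(G,i,j)$ states that some cell has index $i$ and value $j$. Part (a) follows by induction on $i$.

For (b), let $f$ be given. Split $[J,2J)$ into $K^2$ intervals of length $K^3$. By (F4), one of them contains at least $\gamma K^3/\ln J\ge K$ primes. Choose $p_0<\dots<p_{K-1}$ among them, and put $p_K=p_{K-1}$. Let $Q$ be the odd part of the product of all other integers in $(J,2J)$. Since $2p_i>2J$, the numbers $p_0,\dots,p_{K-1},4J^2,Q$ are pairwise coprime. Choose $G$ with
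$$G\equiv i+Kf(i)+K^2(p_{i+1}-p_i)\pmod{p_i}\qquad(0\le i<K),$$
$$G\equiv 2Jp_0-1\pmod{4J^2},\qquad G\equiv-1\pmod Q.$$
The prescribed residue modulo $p_i$ is less than $J$, so $p_i$ is a cell. Every other $m\in(J,2J)$ divides $2JQ$. For such $m$ we have $G\bmod m=m-1\ge J$, so $m$ is not a cell. Finally, $\mathit{first}=p_0$. Thus $G$ is valid and $f_G=f$. □

Let $\theta_1,\dots,\theta_s$ be simple assertions whose free variables are those of the instance, some *address* variables $\bar x$, and a variable $z$. Fix $B=2^{cn}$ and integers $z_n$ that depend only on $n$. The *table* of $I$ is the ordered structure with universe $[0,B)$ and relations $\{\bar x\mid\theta_j(I,\bar x,z_n)\}$, for $1\le j\le s$.

**Lemma 3 (Transfer).** *Let $k\ge1$ and $R\in\mathbf E_k$. Suppose that: (i) tables are computable in time polynomial in $2^n+|I|$; (ii) every instance has the same table as an instance of size $2^{O(n)}$; and (iii) membership in $R$ depends only on the table.*

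*Then there is a $\Sigma_{k+1}$ assertion $\varphi$ such that $I\in R$ if and only if $\varphi(I,z_n)$. It uses only `times` and the catamorphisms in the $\theta_j$, and for $k=1$ it is a ghost contract.*

*Proof.* Let $\mathcal K$ be the class of structures isomorphic to tables of members of $R$. This class is in $\Sigma^p_k$. Indeed, the size of a structure determines $n$. We guess an instance of height $n$ and size $2^{O(n)}$, compare its table with the structure along the order, and run the algorithm for $R$.

Apply (F1), represent relations by characteristic functions, and Skolemize the first-order part, or its negation if $k$ is even. Then $\mathcal K$ is defined by a sentence
$$\exists\bar f_1\,\forall\bar f_2\cdots Q\bar f_k\ Q'\bar x\ \psi,$$
where $\psi$ is quantifier-free and $Q'$ is the dual of $Q$.

Let $K$ be a sufficiently large fixed power of $B$. A block of $t$ functions is represented by one function $f:[0,K)\to[0,K)$, the $j$-th of them, for $0\le j<t$, being
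$$(x_1,x_2,\dots)\mapsto f\bigl(j+t(x_1+Bx_2+\cdots)\bigr)\bmod B.$$
Replace each $\exists\bar f\,\chi$ by $\exists G\,(\mathit{Valid}(G)\wedge\chi)$ and each $\forall\bar f\,\chi$ by $\forall G\,(\mathit{Valid}(G)\to\chi)$. Restrict $\bar x$ to $[0,B)$, and replace the relation symbols by the $\theta_j$.

For valid $G$, the function $f_G$ is total and has a $\Sigma_1$ graph. So $\psi$ has both a $\Sigma_1$ and a $\Pi_1$ translation, and we take the one that matches $Q'$. The part of the assertion that starts at the innermost $G$ then has two blocks, and each further $G$ adds one. By (iii), the result defines $R$. □

## Appendix B. From Assertions to Computations

Fix a prenex assertion. By adding variables to its last block, we may assume that its matrix $\psi$ is a boolean combination of linear inequalities and of equations $\bar y=h(\bar x,T)$, where $\bar x,\bar y$ are variables. The *norm* of an affine function is the sum of the absolute values of its coefficients, including the constant term. Signs take the three values $-,0,+$.

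**Lemma 4 (Unfolding).** *There is a constant $D$ with the following property. For each shape there is a finite set $\mathcal A$ of integer affine functions of the entries and of the quantified variables, of norm $2^{O(n)}$, such that the truth of $\psi$ depends only on the signs of these functions and on the residues of their arguments modulo $D^n$.*

*If all ADT arguments are lists, then $\mathcal A$ can be listed in time $2^{O(n)}$, and its linear parts are $\mathcal M$-generated for an $\mathcal M$ that depends only on $\psi$.*

*Proof.* By (F3) and Presburger quantifier elimination, for a suitable $D$ each *base* and *combine* function in $\psi$ works as follows. It applies one of finitely many affine maps with coefficients in $D^{-1}\mathbb Z$. The map is selected by the residues of the arguments modulo $D$ and by the signs of finitely many integer affine *tests*.

For an equation $\bar y=h(\bar x,T)$, a *choice* assigns one of these maps to each position of $T$. Under a choice, the value at a position of height $d$ is an affine function of $\bar x$ and of the labels. By induction, its coefficients lie in $D^{-d}\mathbb Z$ and its norm is $2^{O(d)}$. Let $\mathcal A$ consist of:

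1. the functions whose signs are tested by the linear inequalities of $\psi$;
2. for each equation, choice, and position, $D^n$ times each test at that position, applied to the values that the choice gives to its children;
3. for each equation and choice, $D^n$ times each component of the difference between $\bar y$ and the value at the root.

Take two assignments that are congruent modulo $D^n$ and give the same signs to $\mathcal A$. If they select the same maps below a position, then the values of its children are congruent modulo $D$ and its tests have the same signs. So they select the same map at that position too. By induction they make the same choice, and by items 1 and 3 they agree on $\psi$.

On a list $[a_1,\dots,a_\ell]$ there are $2^{O(n)}$ choices. Ignore the terms that contain no list entry. Under a choice, the value at position $i$ satisfies $s_i=A_is_{i+1}+b_ia_i$, where $(A_i,b_i)$ ranges over a fixed finite set. Each function in $\mathcal A$ is then a scalar multiple of some $\beta a_j+\tau s_{j+1}$, with $(\beta,\tau)$ in a fixed finite set, or else is zero. The coefficients of $\beta a_j+\tau s_{j+1}$ are 0 before $j$, $\beta$ at $j$, and $\tau A_{j+1}\cdots A_{i-1}b_i$ at $i>j$. Their multiples by $\kappa$ are generated from $(0,0,\kappa)$ by the linear maps that send $(g,v,\kappa)$ to
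$$(0,0,\kappa),\qquad(\kappa\beta,\kappa\tau,0),\qquad(vb_i,vA_i,0),$$
used before, at, and after $j$, respectively. Padding these maps to a common dimension gives $\mathcal M$. □

**Lemma 5 (Projection).** *Let $S\subseteq\mathbb Z^N\times\mathbb Z$ be $(F,\Theta,\Delta)$-determined. Suppose that the forms $f(a,x)=f'(a)+c_fx$ in $F$ have norm at most $H$, and that $F$ contains the form $x$. Then the projection $S'$ of $S$ to $\mathbb Z^N$ is $(F',\Theta',\Delta')$-determined, where*
$$F'=\{c_gf'-c_fg'\mid f,g\in F\},\qquad\Theta'=H(2\Theta+H\Delta),\qquad\Delta'=\Lambda(H)\,\Delta.$$
*Moreover, each $a\in S'$ has a witness $x$ with $|x|\le H\|a\|_\infty+\Theta+H\Delta$.*

*Proof.* Let $(a,x)\in S$. As long as $|f(a,x)|>\Theta+H\Delta$ for all $f$ with $c_f\ne0$, we can move $x$ by $\Delta$ towards 0 without leaving the equivalence class. Since $x\in F$, this process stops. So we may assume that $t=g(a,x)$ satisfies $|t|\le\Theta+H\Delta$ for some $g\in F$ with $c_g\neq0$. This gives the bound on $x$.

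Let $b$ be $(F',\Theta',\Delta')$-equivalent to $a$, and put $\tilde x=x+(g'(a)-g'(b))/c_g$. As $c_g$ divides $\Lambda(H)$, the number $\tilde x$ is an integer congruent to $x$ modulo $\Delta$. Also $g(b,\tilde x)=t$. For $f\in F$ we have
$$c_g\,f(a,x)=(c_gf'-c_fg')(a)+c_ft,$$
and the same identity holds at $(b,\tilde x)$. If the form in parentheses has equal values at $a$ and $b$, then $f(a,x)=f(b,\tilde x)$. Otherwise its values have the same sign and exceed $\Theta'$ in absolute value. Since $\Theta'-|c_ft|\ge H\Theta$, the numbers $f(a,x)$ and $f(b,\tilde x)$ then have the same sign and exceed $\Theta$ in absolute value. Hence $(b,\tilde x)\in S$. □

**Lemma 6 (Upper bounds).**
*(a) Every definable relation on lists and integers is tame.*

*(b) For $k\ge1$, a $\Sigma_{k+1}$ assertion can be evaluated by a $\Sigma_k$ algorithm in time polynomial in $2^n+|I|$, both on instances without trees and on instances whose entries are $2^{O(n)}$ in absolute value.*

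*Proof.* By Lemma 4, the set defined by $\psi$ is $(F,\Theta,D^n)$-determined, where $F$ consists of the linear parts of $\mathcal A$ and $\Theta$ bounds the constant terms. The complement of a determined set is determined with the same data. So we can eliminate the quantifiers one at a time by Lemma 5, first adding the quantified variable to $F$.

There are constantly many steps. Throughout them, norms remain $2^{O(n)}$, thresholds and moduli remain $2^{2^{O(n)}}$, and every prime power dividing a modulus remains $2^{O(n)}$. By (F4), for a large $c$ the number $\Lambda(2^{cn})$ exceeds the final threshold and is a multiple of the final modulus.

(a) It remains to show that the forms stay generated. Suppose that two sequences are $\mathcal M$-generated from $u$ and $u'$. Their combination with coefficients $\alpha,\alpha'$ is generated from $(0,\alpha u,\alpha'u')$ by the finitely many maps
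$$(g,v,v')\mapsto\bigl((vM+v'M')e,\ vM,\ v'M'\bigr)\qquad(M,M'\in\mathcal M).$$
Thus each step replaces $\mathcal M$ by another finite set that does not depend on the shape.

(b) By the bound on witnesses in Lemma 5, the quantified variables can successively be restricted to ranges of numbers with $|I|+2^{O(n)}$ bits. The algorithm uses its $k$ alternating phases to choose the first $k$ blocks.

It decides the last block deterministically. First it lists $2^{O(n)}$ affine functions of the quantified variables that include all those obtained from $\mathcal A$ by substituting the entries. For lists this is possible by Lemma 4. For small entries it lists all integer affine functions of norm up to a suitable bound $2^{O(n)}$, which is possible because the number of variables is fixed. It then substitutes the values already chosen.

In fixed dimension, $N$ affine functions have $N^{O(1)}$ sign patterns. For each vector of residues modulo $D^n$, the algorithm enumerates the patterns realized by integer points with those residues, adding one function at a time and using (F2). It evaluates $\psi$ at one point for each pattern. By Lemma 4, this decides the last block. □

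## Appendix C. Proofs of the Theorems

***Theorem 1 (Comparison-based relations)***

*Proof.* To *compress* an instance at threshold $\Theta$, sort its entries together with 0, and shrink every gap larger than $\Theta+1$ to $\Theta+1$, keeping 0 fixed. The result is $(F,\Theta,1)$-equivalent to the original, for the set $F$ of Definition 3. If $\Theta=2^{O(n)}$, its entries are $2^{O(n)}$ in absolute value.

If $R$ is $\Sigma_{k+1}$-definable, we compress the input and apply Lemma 6(b). Hence $R\in\mathbf E_k$.

For the converse we define `pick`, which has a parameter $x$ and values $(d,u,w,a)$. We treat a list $[b|T]$ as the tree $\mathtt{node}(\mathtt{leaf},b,T)$. The base value is $(1,x,1,0)$. At a node with label $b$, take $d$ and $u$ from a taller child, and return $(d+1,\,u\operatorname{div}3,\,w,\,a)$, where
$$(w,a)=(1,b),\quad(2w_{\rm left},a_{\rm left}),\quad\text{or}\quad(2w_{\rm right}+1,a_{\rm right}),$$
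according to whether $u\bmod3$ is 0, 1, or 2.

Thus $x$ determines a path from the root. A node of height $d$ consults digit $d-2$ of $x$ in base 3 to decide whether to stop, go left, or go right. The component $w<2^n$ is an injective code of the position reached, and $a$ is its label, or 0 at a leaf. Heights strictly decrease along a path, so every position is reached by some $x\in[0,3^n)$.

Let $c$ be as in Definition 3, and let $B=2^{(c+2)n}$. The table contains the relation $w(x)=y$ for each ADT argument. It also contains all relations $a(x)-a'(x')\le y$, where each of $a,a'$ is the label function of an ADT argument, an integer argument, or 0. The variable $z$ is not used.

The table determines the shape. It also determines each entry and each difference of entries exactly if its absolute value is below $B$, and determines its sign otherwise. This gives condition (iii) of Lemma 3. Compression at threshold $B$ gives (ii), and (i) is clear. Lemma 3 yields the required assertion. □

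***Corollary 1***

*Proof.* Sets of lists or trees of bits are comparison-based. For lists we have $n=\ell+1$, and for complete trees $2^n$ is linear in the size. So the first two claims follow from Theorem 1.

On a given list, the negation of a $\Pi_1$ assertion unfolds to an existential LIA sentence of linear size. By (F2), $\Pi_1$ assertions therefore define only sets in coNP. If $\mathrm{NE}\subseteq\mathrm{coNP}$, then $\mathrm{NP}=\mathrm{coNP}$ and hence $\mathrm{NE}\subseteq\mathrm{NP}$. This contradicts the nondeterministic time hierarchy theorem. □

***Theorem 2 (Relative completeness)***

*Proof.* Let $p(I)\in M(P)$, and take a proof tree as in Definition 4. Keep its clauses and shapes, and replace its integer values by variables. Let $\Gamma$ be the conjunction of:

1. the equalities that match each body atom with the head of the corresponding child;
2. for each difference constraint, the relation $<$, $=$, or $>$ that holds between its two sides in the tree;
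3. for each other atomic constraint, the equalities that fix its variables to their values in the tree.

Every integer solution of $\Gamma$ gives a proof tree. Moreover, $\Gamma$ is a system of $2^{O(n)}$ difference constraints with constants of absolute value $2^{O(n)}$. Over the integers, the projection of such a system onto the entries of $I$ is the system of difference constraints given by shortest paths. Its constants are again $2^{O(n)}$. Hence the interpretation of $p$ is comparison-based.

Shortest paths also extend $I$ to a solution of $\Gamma$ whose absolute values exceed the largest absolute value of an entry by at most $2^{O(n)}$. So a proof tree can be guessed and checked in time polynomial in $2^n+|I|$, and the interpretation of $p$ is in $\mathbf E_1$. By Theorem 1 it has a ghost contract. Finally, the least model satisfies the goal of every valid contract. □

***Theorem 3 (Relations on lists)***

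*Proof.* Necessity is Lemma 6. For sufficiency, let $R\in\mathbf E_k$ be tame with data $\mathcal M$ and $c$. We may assume that $\mu=|\mathcal M|\ge2$. Choose an integer $D\ge1$ such that $DM$ is integral for all $M\in\mathcal M$.

*Step 1: evaluating generated forms.* For a list $L=[a_1,\dots,a_\ell]$, let digit $\ell-i$ of a parameter $w$ in base $\mu$ select the matrix $M_i$. Put $s_{\ell+1}=0$ and $s_i=M_i(a_ie+s_{i+1})$. Then
$$u\,s_1=\sum_i(uM_1\cdots M_ie)\,a_i.$$
The vectors $s_i$ need not be integral, so we represent them as $t+E/q$. We use a catamorphism with state $(w',q,t,E)$ and base value $(w,1,0,0)$. On reading $a$, it selects $M$ by $w'\bmod\mu$, writes $DM(ae+t)=Dt'+\rho$ with $t'$ integral and $\rho\in[0,D)^r$, and returns
$$(w'\operatorname{div}\mu,\ \ Dq,\ \ t',\ \ q\rho+DME).$$
This step is LIA-definable, because $M$ and $\rho$ range over finite sets. It preserves the representation, since
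$$M(ae+t+E/q)=t'+\frac{q\rho+DME}{Dq}.$$
At the end $q=D^\ell$. By Lemma 1, the vector $S(w,L)=qt+E=D^\ell s_1$ is a simple function.

Let $L_j$ be the list arguments and $y_i$ the integer arguments, and put
$$V(\bar x,I)=\sum_ju_j\,S(w_j,L_j)+\sum_ic_iy_i.$$
The address $\bar x$ lists the $w_j$, the $c_i$, and the components of the integer row vectors $u_j$. Signed numbers are written as differences of two numbers in $[0,B)$, where $B=2^{c'n}$. The function $V$ is simple. For each address and shape it is an integer linear form with coefficients $2^{O(n)}$.

We claim that, for a large $c'$, every $f\in F(\mathcal M,c)$ satisfies $\nu f=V(\bar x,\cdot)$ for some address $\bar x$ and some integer $0<\nu<B$. Fix matrices that generate the coefficients $g_i$ of $f$ on one list. The system $uM_1\cdots M_ie=g_i$, for $1\le i\le\ell$, is solvable, has $r$ unknowns, and has coefficients of $O(n)$ bits. By Cramer's rule it has a rational solution $u$ of $O(n)$ bits. Doing this for each list, and clearing all denominators including the factors $D^\ell$, proves the claim.

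*Step 2: the case $k\ge2$.* Put $z_n=\Lambda(2^{cn})$, and take $c'$ so large that also $B>2^{cn+2}$ and $B\ge3^n$. Let the table record:

1. the lengths of the lists;
2. the residues of all entries modulo every $m\in[1,B)$, the list entries being accessed by `pick`;
3. the relation $V(\bar x,I)>\nu\cdot z$, with addresses $\bar x,\nu$.

Condition (i) of Lemma 3 is clear. The instances with a given table are the integer solutions of a system of inequalities and congruences of total size $2^{O(n)}$. So (ii) follows from (F2).

For (iii), let $I$ and $I'$ have the same table. They have the same shape, and they are congruent modulo $\Lambda(B-1)$, which is a multiple of $4z_n$. Let $f\in F(\mathcal M,c)$. By Step 1, applied to $f$ and $-f$, the values $f(I)$ and $f(I')$ are both above $z_n$, both below $-z_n$, or both in $[-z_n,z_n]$. In the last case they are equal, since they are congruent modulo $4z_n$. By tameness, $I$ and $I'$ agree on $R$.

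Lemma 3 now gives an assertion $\varphi$ such that $R$ is defined by $\exists z\,(z=z_n\wedge\varphi(I,z))$. The condition $z=z_n$ says that $z$ is a positive multiple of every $m\in[1,2^{cn}]$, and that every smaller positive integer fails to be divisible by some such $m$. It is $\Pi_2$. As $k\ge2$, the whole assertion is $\Sigma_{k+1}$.

*Step 3: the scale-invariant case.* Suppose that two instances of one shape give the same signs to all forms in $F(\mathcal M,c)$. After multiplication by $2\Lambda(2^{cn})$ they become equivalent in the sense of Definition 5. Hence:

($*$) A tame, scale-invariant relation depends only on the shape and on the signs of the forms in $F(\mathcal M,c)$.

We can therefore apply Lemma 3 with $z_n=0$, omitting the residues from the table. This works for every $k\ge1$, and for $k=1$ it gives a ghost contract. □

***Theorem 4 (Gradient criterion)***

*Proof.* The graph $\{(a,y)\mid y=\Phi(a)\}$ is scale-invariant and belongs to $\mathbf E_1$. On each shape $\Phi$ has finitely many gradients, they have integer coefficients, and by continuity $\Phi$ agrees at each point with one of them. Clearly (b) implies (a).

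Assume (a). By Lemma 6(a) and ($*$), the graph is determined by the signs of the forms in some $F(\mathcal M,c)$. By scaling, this holds at rational points too. Let $g$ agree with $\Phi$ on a nonempty open set $U$.

Suppose that no nonzero form in $F(\mathcal M,c)$ is proportional to $y-g(a)$. Then we can choose a rational $a\in U$ such that none of these finitely many nonzero forms vanishes at $(a,g(a))$. For a small rational $\varepsilon>0$, the point $(a,g(a)+\varepsilon)$ has the same signs but is not on the graph, a contradiction. So $\nu(y-g(a))\in F(\mathcal M,c)$ for some $\nu\ne0$. As the coefficient of $y$, the number $\nu$ is an integer. Hence $g\in F(\mathcal M,c)$, and (c) holds.

Assume (c). Take two points that give the same signs to all the forms $y-g(a)$, where $g$ is a gradient. On the segment between them, each of these forms is either identically zero or bounded away from zero. The continuous function $y-\Phi(a)$ equals one of them at each point. So it vanishes everywhere or nowhere on the segment. Thus the graph is determined by the signs of forms in $F(\mathcal M,c)$, and it is tame. Step 3 of the previous proof gives (b). □

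***Theorem 5 (Undefinable summaries)***

*Proof.* (a) The function *total* is a min-max function computable in polynomial time. For positive integers $t_1,t_2,\dots$, consider lists made of blocks, where block $j$ has $t_j$ entries close to 1 followed by one entry close to $-(t_j+1)$. The waiting time returns to 0 at the end of each block. On this open set the gradient is
$$t_1,\ t_1-1,\ \dots,\ 1,\ 0,\ \ t_2,\ t_2-1,\ \dots,\ 1,\ 0,\ \dots$$

Let $\mathcal M$ be any finite set of rational $r\times r$ matrices. We choose $t_1,\dots,t_{r+1}$ in turn so that this gradient is not $\mathcal M$-generated. Block $j$ starts at a position $p_j$ that depends only on $t_1,\dots,t_{j-1}$. Once these numbers are chosen, there are finitely many possible tuples $(v_1,\dots,v_j)$ of vectors $v_i=M_1\cdots M_{p_i}e$. For each tuple in which $v_j$ lies in the span of the earlier vectors, fix an expression $v_j=\sum_{i<j}\alpha_iv_i$. Choose $t_j$ different from all the corresponding numbers $\sum_{i<j}\alpha_it_i$.

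If the gradient were generated from some $u$, we would have $t_j=uv_j$ for all $j$. By the choice of $t_j$, no $v_j$ could lie in the span of its predecessors. We would obtain $r+1$ independent vectors in $\mathbb Q^r$, which is impossible. By Theorem 4, the graph of *total* is not definable.

The set *Queue* is satisfiable because its contract is valid. Take any model of it. This model contains the least model of the definite clauses, so $\mathtt{wait}(L,0,\mathit{total}(L))$ holds in it. Conversely, suppose that $\mathtt{wait}(L,0,Y)$ holds. Clause 3 gives $\mathtt{run}(L,R,Y)$ for the reverse $R$ of $L$, and goal 6 forces $Y=\mathit{total}(L)$. So a definition of `wait` would yield a definition of the graph of *total*.

(b) The graph of *cost* is definable because *cost* is a component of a catamorphism, and the graph of *sort* is definable by Theorem 1. For sorting in ascending order,
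$$\mathit{cost}(\mathit{sort}(L))=\max_\pi\sum_i\pi(i)\,a_i,$$
where $\pi$ ranges over the permutations of $1,\dots,\ell$. This is a min-max function computable in polynomial time, and all $\ell!$ permutations are gradients.

Fix $\mathcal M$ of dimension $r$. For each sequence $M_1,\dots,M_\ell$, the generated vectors form a subspace of dimension at most $r$. The vectors of this subspace are determined by a fixed set of at most $r$ coordinates, so at most $\ell^r$ of them are permutations. Hence $\mathcal M$ generates at most $|\mathcal M|^\ell\,\ell^r$ permutations, which is less than $\ell!$ for large $\ell$. Theorem 4 completes the proof. □
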